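# Traps of α-LoRA: A Sharp Rank Threshold for Learning the Base Model Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adapters are a standard way to specialize a pre-trained model. The recent α-LoRA method (El Firdoussi et al., 2025) also multiplies each row of the frozen matrix by a scale that is learned by gradient steps. In this paper, we determine when a locally optimal scale can be trusted. We study a linear layer with $m$ outputs under the squared loss, where the target differs from the frozen matrix by a row scaling and an update of rank $s$. Plain LoRA has no spurious local minimum in this model. For α-LoRA, we prove that the critical adapter rank is $\frac{s+3}{s+4}m$, up to an additive 7, provided the layer has enough inputs. Above this rank, every local minimum is global for almost every task. Below it, an open set of tasks has local minima that retain almost all the error of the untuned model. Even rank-one tasks therefore need four fifths of the full rank. For a square orthogonal base, the rank needed to exclude traps falls to $s^2+O(s)$, but for $s\ge2$ it is linear in the width again at every condition number larger than one.

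## 1 Introduction

Large pre-trained models are usually adapted by training a small number of parameters. LoRA (Hu et al., 2022) adds a product $AB$ of rank $r$ to a frozen matrix $W_0$. El Firdoussi et al. (2025) proposed α-LoRA, which uses
$$W_{\rm new}=\alpha\odot W_0+AB,$$
where the vector $\alpha$ rescales the rows of $W_0$. For a single output and an unconstrained ridge adapter, they give the optimal scalar $\alpha^\star$ in closed form. For matrices, they train $\alpha$ by occasional gradient steps. They support this heuristic by observing that the learned vector has the best test accuracy in its neighborhood.

The natural way to strengthen their result is to prove that such a locally optimal vector is globally optimal. For ordinary low-rank problems, guarantees of this kind often hold once $r$ is a constant multiple of the true rank. In this paper, we show that α-LoRA needs most of the full rank, even for one linear layer trained on unlimited data, and we identify the exact fraction.

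**Summary of contributions.**

1. We construct traps for tasks of rank $s$ at every adapter rank up to $\frac{s+3}{s+4}m-7$. They survive perturbations of the task and can be placed at the standard initialization $\alpha=\mathbf 1$.
2. We prove the matching guarantee above $\frac{s+3}{s+4}m$, with no conditioning or incoherence assumption.
3. We show that the threshold is $s^2+O(s)$ for an orthogonal base, and that this gain is lost for nearly orthogonal ones.

## 2 Related work

**Rescaled adapters.** Trainable row or column magnitudes also appear in DoRA (Liu et al., 2024). The expressive power of low-rank updates was studied by Zeng & Lee (2024), and that of diagonal plus low-rank layers by Chen et al. (2026). Our targets are exactly representable, so the difficulty lies entirely in optimization.

**Landscape of LoRA.** Every local minimum of $\|N-AB\|_F^2$ is global. This is due to Baldi & Hornik (1989), and Nouiehed & Razaviyayn (2018) prove it for arbitrary $N$. Later guarantees for LoRA use linearization (Jang et al., 2024) or restricted curvature bounds (Kim et al., 2025; Zhang et al., 2026). Nguyen-Chi et al. (2026) prove generic rank deficiency of stationary points. These works keep the scale of the frozen weights fixed.

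**Rank overparameterization.** The closest threshold result is that of Zhang (2022). For an $L$-smooth, $\mu$-strongly convex objective over positive semidefinite matrices, with a minimizer of rank $s$, search rank $r>\frac14(L/\mu-1)^2s$ removes spurious minima. If the objective may be chosen freely, spurious second-order points exist at every rank below full (see also Waldspurger & Waters, 2020). Neither statement settles our question. Eliminating $\alpha$ leaves a quadratic that is not strongly convex, and its special form keeps the threshold a constant fraction below full rank.

**Missing entries.** With an identity base, our problem is low-rank approximation with an unobserved diagonal, as in factor analysis (Saunderson et al., 2012). Weights and missing entries can create local minima (Srebro & Jaakkola, 2003; Yalçın et al., 2021). Incoherence, random sampling and regularization can remove them (Ge et al., 2016). Our orthogonal example borrows the idea of Yalçın et al. of perturbing an instance with several exact solutions. Our main construction uses a sparse tight frame in the spirit of Casazza et al. (2011).

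## 3 Problem setting and Background

### 3.1 Theoretical Setting

**Target task.** Let $W_0\in\mathbb R^{m\times n}$ be frozen. The input $x\in\mathbb R^n$ has any distribution for which $\Sigma=\mathbb E[xx^\top]$ is invertible. This covers the Gaussian mixture of El Firdoussi et al. The response is
$$y=(\alpha^\star\odot W_0+T_0)x+\xi,\qquad \operatorname{rank}T_0\le s,$$
where $\xi$ is independent centered noise of finite variance.

**Fine-tuning objective.** We train $\alpha\in\mathbb R^m$, $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{r\times n}$, and always assume $1\le s\le r<m$. Set
$$W=W_0\Sigma^{1/2},\quad T=T_0\Sigma^{1/2},\quad \Delta=\operatorname{diag}(\alpha^\star-\alpha),\quad N(\Delta)=\Delta W+T.$$
After absorbing $\Sigma^{1/2}$ into $B$, the excess test error is
$$\mathcal L(\Delta,A,B)=\|N(\Delta)-AB\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. Its minimum is zero.

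We call $(W,T)$ a *rank-$s$ task*. Writing $T=T_1T_2$ with $T_1\in\mathbb R^{m\times s}$ and $T_2\in\mathbb R^{s\times n}$, the terms "open" and "almost every" refer to $(W,T_1,T_2)$.

### 3.2 Landscape Background

We eliminate the adapter by variable projection (Golub & Pereyra, 1973). Let $k=m-r$, and let $\Pi$ range over the orthogonal projectors of rank $k$ in $\mathbb R^m$. The best error at a given scaling is
$$F(\Delta)=\min_{A,B}\mathcal L(\Delta,A,B)=\min_\Pi\Phi(\Delta,\Pi),\qquad \Phi(\Delta,\Pi)=\|\Pi N(\Delta)\|^2 .$$
It is jointly continuous in $(\Delta,W,T)$.

**Definition 3.1 (Trap).** A trap is a nonempty bounded open set $\Omega$ of diagonal matrices such that
$$0<\min_{\overline\Omega}F<\min_{\partial\Omega}F .$$

**Remark 3.2 (About traps).** A trap contains a spurious local minimum of $\mathcal L$, and every strict local minimum of $F$ with positive value lies in a trap. A continuous path that starts in $\Omega$ and keeps its error below $\min_{\partial\Omega}F$ cannot leave $\Omega$. This remains true if the adapter is refitted optimally at every instant.

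## 4 Main results

The critical rank is
$$r_c=\frac{s+3}{s+4}\,m .$$

> **Theorem 4.1 (Traps below the critical rank).** Let $r\le r_c-7$, $n\ge r+s+6$ and $\varepsilon\in(0,1)$. There is a nonempty open set of rank-$s$ tasks with a common trap $\Omega$ such that
> $$\min_{\overline\Omega}F>(1-\varepsilon)\|T\|^2\qquad\text{and}\qquad \|\Delta\|_{\rm op}<\varepsilon\ \text{ on }\Omega .$$

To interpret this, take $\alpha^\star=\mathbf 1$. Then $\|T\|^2$ is the error before fine-tuning, and plain LoRA has zero error at each of its local minima. Making $\alpha$ trainable creates a local minimum, with all scales within $\varepsilon$ of one, that is almost as bad as not fine-tuning. For square layers, the condition on $n$ holds automatically when $m\ge(s-1)(s+4)$.

> **Theorem 4.2 (No traps above the critical rank).** Let $r>r_c$, with $n$ arbitrary.
>
> (a) No rank-$s$ task has a trap.
>
> (b) For almost every rank-$s$ task, every local minimum of $\mathcal L$ has zero error.

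The condition $r>r_c$ reads $m>sk+4k$, and each term has a meaning. At a local minimum, we rescale the coordinates of the $k$-dimensional residual subspace and compensate in $\Delta$. The compensation is exact under $sk$ linear constraints. On the remaining directions, nonnegative curvature forces a matrix of trace at most $k$ to be at least $1/4$. This can hold on at most $4k$ dimensions. Our construction nearly saturates both counts at once.

The examples of Theorem 4.1 are ill-conditioned. The next result shows what conditioning changes.

> **Theorem 4.3 (Orthogonal and nearly orthogonal bases).** Let $m=n=d$.
>
> (a) If $W$ is orthogonal and $r\ge s^2+133s$, no rank-$s$ task $(W,T)$ has a trap.
>
> (b) If $W$ is orthogonal, $r\le s^2-s-1$ and $d\ge r+s$, some rank-$s$ task $(W,T)$ has a trap.
>
> (c) If $r\le(1-\frac1s)(d-s+1)$, then for every $\kappa>1$ some rank-$s$ task with $\operatorname{cond}(W)\le\kappa$ has a trap.

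For $s\ge2$, it follows that no rank bound depending only on $s$ and an upper bound $\kappa>1$ on the condition number can exclude traps.

## 5 Consequences for training

El Firdoussi et al. adapt $768\times768$ matrices with $r=8$. At this size, Theorems 4.1 and 4.2 give the following ranges.

| Task rank | Some task has a trap | No task has a trap |
|---|---|---|
| $s=1$ | $1\le r\le607$ | $r\ge615$ |
| $s=8$ | $8\le r\le697$ | $r\ge705$ |

Their algorithm starts at $\alpha=\mathbf 1$ and may update $\alpha$ less often than the adapter. We model this by a gradient flow in which the speed of $\alpha$ is multiplied by $\theta\ge0$. The case $\theta=0$ is plain LoRA.

**Corollary 5.1 (Failure from the standard initialization).** Under the assumptions of Theorem 4.1, there is a rank-$s$ task with $\|\alpha^\star-\mathbf 1\|_\infty<\varepsilon$ whose optimal LoRA error $\ell$ is positive and which has the following property. Fix any initial adapter from which the error of the LoRA flow tends to $\ell$. For all sufficiently small $\theta>0$, the α-LoRA flow started from this adapter and $\alpha=\mathbf 1$ has error at least $\ell$ at all times.

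*Proof.* Let $\Delta_0$ minimize $F$ on the trap, and choose $\alpha^\star$ with $\operatorname{diag}(\alpha^\star-\mathbf 1)=\Delta_0$. Then $\ell=F(\Delta_0)$. At some finite time, the LoRA flow has error below $\min_{\partial\Omega}F$. By continuous dependence on $\theta$, the same holds for small $\theta$, with $\Delta\in\Omega$ at that time. The error never increases, so Remark 3.2 gives the claim. ∎

**Remark 5.2 (About the frozen weights).** When $m\le n$, openness lets us take $W$ of full row rank. Given any $W_0$ of full row rank, write $W=W_0C$ with $C$ invertible and take $\Sigma=CC^\top$. Then $W_0\Sigma^{1/2}$ equals $W$ up to an orthogonal change of input coordinates. Every such pre-trained matrix therefore has these traps for some input distribution and some task.

## 6 Conclusion and limitations

We determined, up to an additive 7, the adapter rank at which a locally optimal base model rescaling can be trusted. This rank is a fraction $\frac{s+3}{s+4}$ of the width, so no general guarantee of this kind exists at parameter-efficient ranks.

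Our results concern worst-case tasks for one linear layer, with the squared loss and no weight decay. They do not say how often traps arise in language models, and they do not limit algorithms other than local search. Theorem 4.2 also does not exclude trajectories along which $\alpha$ diverges. The exact additive constant, and the exact fraction under a bounded condition number, remain open.

# Appendix

Appendix A collects four lemmas. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3 in that order.

**Notations.** For a vector $\lambda$, we write $\Lambda=\operatorname{diag}(\lambda)$. The $i$-th rows of $E$ and $W$, viewed as vectors, are $e_i$ and $w_i$. We write $\operatorname{col}$ for column space. All projectors are orthogonal.

## A Useful results

### A.1 General lemmas

**Lemma A.1 (Trace count).** Let $C\succeq0$ and $c_i>0$. If $\lambda^\top C\lambda\ge\sum_ic_i\lambda_i^2$ on a subspace $\mathcal V$, then $\dim\mathcal V\le\sum_iC_{ii}/c_i$.

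*Proof.* Rescale the coordinates so that $c_i=1$, and sum the inequality over an orthonormal basis of $\mathcal V$. ∎

**Lemma A.2 (Penalty limit).** Let $g,h\ge0$ be continuous on a compact metric space. Then $\min(g+\rho^2h)\to\min_{\{h=0\}}g$ as $\rho\to\infty$, where $\min\emptyset=\infty$.

*Proof.* The left side increases with $\rho$ and is at most the right side. If its limit $L$ is finite, any cluster point of minimizers has $h=0$ and $g\le L$. ∎

**Lemma A.3 (Rescaling a subspace).** Let $U$ have orthonormal columns, let $\Pi=UU^\top$, and suppose $\Pi E=E$. For small $\lambda$, let $\Pi_\lambda$ project onto $\operatorname{col}((I+\Lambda)U)$. If $U^\top(I+\Lambda)N'=U^\top E$, then $\varphi(\lambda):=\|\Pi_\lambda N'\|^2$ does not depend on the choice of $N'$, and
$$\varphi(\lambda)=\|E\|^2-2\sum_i\lambda_i\|e_i\|^2+q(\lambda)+O(\|\lambda\|^3),$$
where
$$q(\lambda)=4\|\Pi\Lambda E\|^2-\|\Lambda E\|^2=\sum_{i,j}(4\Pi_{ij}-\delta_{ij})\langle e_i,e_j\rangle\lambda_i\lambda_j. \tag{1}$$
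If also $\Lambda E=0$, then $\Pi_\lambda N'=E$.

*Proof.* Put $M=U^\top E$ and $G=U^\top(I+\Lambda)^2U$. Then $\Pi_\lambda N'=(I+\Lambda)UG^{-1}M$ and $\varphi=\operatorname{Tr}(M^\top G^{-1}M)$. The expansion follows from
$$G^{-1}=I-2U^\top\Lambda U-U^\top\Lambda^2U+4(U^\top\Lambda U)^2+O(\|\lambda\|^3).$$
If $\Lambda E=0$, then $GM=M$, so $\Pi_\lambda N'=(I+\Lambda)E=E$. ∎

### A.2 Stationary residuals

Call $(\Delta,E)$ *stationary* if, with $R=N(\Delta)-E$,
$$\operatorname{diag}(EW^\top)=0,\qquad E^\top R=0,\qquad RE^\top=0. \tag{2}$$
At a local minimum of $\Phi$, the residual $E=\Pi N(\Delta)$ satisfies (2). The first and third equations are the first-order conditions in $\Delta$ and $\Pi$. The second follows from $\Pi(I-\Pi)=0$.

**Lemma A.4 (Finitely many residuals).** For almost every task, $E^\top E$ takes finitely many values over all stationary pairs.

*Proof.* Let $\omega=(W,T_1,T_2)$, and let $\mathcal S$ be the real algebraic set of triples $(\omega,\Delta,E)$ that satisfy (2). We use two standard facts (Bochnak et al., 1998, Chapters 2 and 9):

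- A semialgebraic set is a finite union of connected smooth manifolds.
- A semialgebraic subset of $\mathbb R^D\times\mathbb R$ with finite fibers is, over a neighborhood of almost every point of $\mathbb R^D$, a finite disjoint union of graphs of smooth functions.

Along a smooth curve in $\mathcal S$ we have $\dot E^\top R+E^\top\dot R=0$. Multiply on the right by the projector onto the row space of $E$, which annihilates $R$, and take the trace. This gives $\langle E,\dot R\rangle=0$. Since also $\langle E,\dot\Delta W\rangle=0$,
$$\tfrac{d}{dt}\|E\|^2=2\langle E,\Delta\dot W+\dot T\rangle. \tag{3}$$

By (3) and the first fact, $\|E\|^2$ takes finitely many values for each fixed $\omega$. By the second fact, near almost every $\omega$ these values are distinct smooth functions $c_1,\dots,c_L$ of $\omega$.

Decompose $\mathcal S$ into finitely many manifolds. By Sard's theorem, almost every $\omega$ is a regular value of the projection from each of them. At such an $\omega$, every direction $\dot\omega$ lifts to a curve in $\mathcal S$ through any given stationary pair. Along this curve $\|E\|^2=c_l$, where $l$ is determined by the pair.

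Take $\dot\omega=(WC,0,T_2C)$ with $C\in\mathbb R^{n\times n}$ arbitrary. Then (2) and (3) give
$$Dc_l(\omega)[\dot\omega]=2\langle E,N(\Delta)C\rangle=2\operatorname{Tr}(E^\top EC).$$
Hence $l$ determines $E^\top E$. ∎

## B Construction of traps below the critical rank

Put $p=m-r-7$. The hypothesis of Theorem 4.1 says that $p\ge m/(s+4)$, so $p\ge1$.

### B.1 A frame with leverage above one quarter

Let $b_1,\dots,b_p,f_1,\dots,f_6$ be the standard basis of $\mathbb R^p\oplus\mathbb R^6$. Put $\nu=4p-2$. For $\eta\ge0$, consider the following vectors, all but the last type carrying a color $c\in\{1,\dots,6\}$.

- **Anchors:** $f_c$, one of each color $c$.
- **Vertex vectors:** $\sqrt{p/\nu}\,b_j+\eta f_c$, for $1\le j\le p$ and colors $c\in\{1,2\}$.
- **Edge vectors:** $(\sqrt{p-j}\,b_j\pm\sqrt j\,b_{j+1})/\sqrt\nu+\eta f_c$, for $1\le j<p$. The color $c\in\{3,4,5,6\}$ encodes the sign and the parity of $j$.
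- **Spare vectors:** a copy of $\eta b_j$ for each label $(j,a)$ with $1\le j\le p$ and $1\le a\le s$.

There are $(s+4)p+4>m$ vectors. Keep $m-1$ of them, including the six anchors and the $p$ vertex vectors of color 1. Use them as the rows of $Y\in\mathbb R^{(m-1)\times(p+6)}$. This matrix has full column rank for every $\eta\ge0$, so $\Pi=Y(Y^\top Y)^{-1}Y^\top$ is continuous in $\eta$.

At $\eta=0$, the outer products of the complete list sum to $I$. Indeed, the cross terms cancel between the two signs, and the coefficient of $b_jb_j^\top$ is
$$\frac{2p+2(p-j)+2(j-1)}{\nu}=1 .$$
Thus $Y^\top Y\preceq I$ and $\Pi\succeq YY^\top$.

Still at $\eta=0$, vectors of the same color are orthogonal and have squared norm at least $p/\nu>1/4$. We may therefore fix a small $\eta>0$ such that
$$\text{the principal block of }\Pi\text{ on each color class is }\succ\tfrac14I. \tag{4}$$

### B.2 Positive curvature

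Let $E$ consist of the last six columns of $Y$, so that $\Pi E=E$. A row $i$ of color $c$ has $e_i=h_if_c$ with $h_i\in\{1,\eta\}$. A spare row has $e_i=0$.

Let $u_1,\dots,u_s$ be the standard basis of $\mathbb R^s$. Define $S\in\mathbb R^{(m-1)\times s}$ to have row $h_iu_1$ at a colored index $i$, and row $u_a$ at a spare index $(j,a)$. Set
$$\mathcal V=\{\lambda\in\mathbb R^{m-1}:Y^\top\Lambda S=0\}.$$
We check two properties of the function $\varphi$ of Lemma A.3 on $\mathcal V$.

**The linear term vanishes.** For $\lambda\in\mathcal V$ we have $E^\top\Lambda S=0$. Therefore
$$\sum_i\lambda_i\|e_i\|^2=\sum_{i\text{ colored}}\lambda_ih_i^2=\mathbf 1^\top E^\top\Lambda Su_1=0 .$$

**The quadratic term is positive definite.** By (1),
$$q(\lambda)=\sum_{c=1}^6\ \sum_{i,j\text{ of color }c}(4\Pi_{ij}-\delta_{ij})(h_i\lambda_i)(h_j\lambda_j).$$
By (4), this is positive unless $\lambda$ vanishes on all colored indices. In that case, membership in $\mathcal V$ reads $\eta\sum_{(j,a)}\lambda_{(j,a)}b_ju_a^\top=0$, which forces $\lambda=0$.

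Hence there is $\delta\in(0,1)$ such that
$$\varphi(\lambda)>\varphi(0)\qquad\text{for all }\lambda\in\mathcal V\text{ with }\|\lambda\|=\delta. \tag{5}$$

### B.3 Building the task

Let $U$ and $U_\perp$ be orthonormal bases of $\operatorname{col}Y$ and of its orthogonal complement. Then $U_\perp$ has $m-1-(p+6)=r$ columns.

For $\|\lambda\|\le\delta$, put $D=(I+\Lambda)^{-1}$ and
$$G_\beta(\lambda)=\|\Pi_\lambda DE\|^2+\beta^2\|\Pi_\lambda(I-D)S\|^2 .$$
The first term is $\varphi(\lambda)$ by Lemma A.3. Since $U^\top(I+\Lambda)(I-D)S=U^\top\Lambda S$, the second term vanishes exactly on $\mathcal V$. By (5) and Lemma A.2, we can fix $\beta$ such that
$$\min_{\|\lambda\|=\delta}G_\beta(\lambda)>G_\beta(0). \tag{6}$$

Next, fix $H$ with $H^2>(1-\varepsilon)(H^2+\beta^2\|S\|^2)$. Using column blocks of widths $r$, $6$ and $s$, padded with zero columns up to $n$, define
$$W=\begin{pmatrix}\rho U_\perp&E&-\beta S\\0&f_1^\top&0\end{pmatrix},\qquad T=\begin{pmatrix}0&0&\beta S\\0&0&Hu_1^\top\end{pmatrix}.$$
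Then $\operatorname{rank}T\le s$ and $H^2>(1-\varepsilon)\|T\|^2$.

Let $\Omega=\{\operatorname{diag}(D,z):\|\lambda\|<\delta,\ |z|<1\}$. On $\overline\Omega$,
$$N(\Delta)=\begin{pmatrix}\rho DU_\perp&DE&\beta(I-D)S\\0&zf_1^\top&Hu_1^\top\end{pmatrix}.$$
The first column block has rank $r$. The only projector of rank $m-r$ that annihilates it is $\Pi_\lambda\oplus1$.

Apply Lemma A.2 to pairs consisting of a scaling and a projector. For $K=\overline\Omega$ and for $K=\partial\Omega$, we obtain
$$\lim_{\rho\to\infty}\min_KF=\min_K\big(G_\beta(\lambda)+z^2+H^2\big).$$
The limit for $\overline\Omega$ is at least $H^2$. The limit for $\partial\Omega$ is strictly larger, by (6) where $\|\lambda\|=\delta$ and by the term $z^2$ where $|z|=1$. So for large $\rho$, the set $\Omega$ is a trap with $\min_{\overline\Omega}F>(1-\varepsilon)\|T\|^2$.

Replacing $W$ by $\gamma W$ replaces $\Omega$ by $\Omega/\gamma$, and a large $\gamma$ gives $\|\Delta\|_{\rm op}<\varepsilon$ on the trap. All the inequalities are strict, so they hold on an open set of tasks. This proves Theorem 4.1. ∎

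## C Analysis of the landscape above the critical rank

Call $(\Delta,\Pi)$ a *bad pair* if it is a local minimum of $\Phi$ and $\Phi(\Delta,\Pi)=F(\Delta)>0$. Write $N=N(\Delta)$ and $E=\Pi N$.

A *plateau* is a continuous curve $(\Delta_t,\Pi_t)$, defined for $t$ near $0$ and equal to the pair at $t=0$, such that:

- $\Pi_tN(\Delta_t)=E$ for all $t$;
- $t\mapsto\|\Delta_t\|^2$ is strictly convex;
- $\Delta_t$ differs from $\Delta$ only at indices $j$ with $e_j=0$.

A bad pair is *rigid* if it has no plateau.

### C.1 Reduction to rigid pairs

**Lemma C.1.** Every trap contains a local minimizer $\Delta$ of $F$ such that $(\Delta,\Pi)$ is a rigid bad pair for each optimal $\Pi$.

*Proof.* The minimizers of $F$ on $\overline\Omega$ form a compact subset of $\Omega$. Choose one of largest norm. Since $\Phi\ge F$, it forms a bad pair with any optimal $\Pi$. On a plateau, $F(\Delta_t)\le\|E\|^2$, so $\Delta_t$ is also a minimizer for small $t$. Strict convexity then contradicts the choice of $\Delta$. ∎

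**Lemma C.2.** For almost every task, each local minimum of $\mathcal L$ with positive error yields a rigid bad pair.

*Proof.* At such a point, $(A,B)$ is a local minimum of $\|N-AB\|^2$, hence a global one (Baldi & Hornik, 1989; Nouiehed & Razaviyayn, 2018). Positive error forces $\operatorname{rank}A=r$ and $B=A^+N$. Put $\Pi=I-AA^+$.

For $(\Delta',\Pi')$ near $(\Delta,\Pi)$, take $A'=(I-\Pi')A$ and $B'=A'^+N(\Delta')$. These factors are near $(A,B)$ and have error $\Phi(\Delta',\Pi')$. So $(\Delta,\Pi)$ is a bad pair.

Suppose it has a plateau. For small $t$, the pair $(\Delta_t,\Pi_t)$ has the same value of $\Phi$ and is therefore also a local minimum. By (2), $(N(\Delta_t)-E)E^\top=0$. Subtracting the equation at $t=0$ gives $(\Delta_t-\Delta)WE^\top=0$. Hence some index $j$ has
$$e_j=0\qquad\text{and}\qquad Ew_j=0 .$$

Deleting row $j$ preserves (2) and leaves $E^\top E\ne0$ unchanged. By Lemma A.4, for almost every choice of the data with row $j$ deleted, $E^\top E$ lies in a finite set that does not depend on $w_j$. Almost every $w_j$ avoids the kernels of the nonzero members of that set. Fubini's theorem and a union over $j$ finish the proof. ∎

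### C.2 Counting directions

By Lemmas C.1 and C.2, Theorem 4.2 follows once we show that a rigid bad pair forces $m\le(s+4)k$. Fix such a pair, write $\Pi=UU^\top$, and set
$$\mathcal V=\{\lambda\in\mathbb R^m:\Pi\Lambda T=0\}.$$
The $sk$ equations $U^\top\Lambda T_1=0$ imply membership, so $\dim\mathcal V\ge m-sk$.

For $\lambda\in\mathcal V$, put $\Delta_t=(I+t\Lambda)^{-1}\Delta$. Then
$$U^\top(I+t\Lambda)N(\Delta_t)=U^\top(N+t\Lambda T)=U^\top E,$$
so Lemma A.3 applies to the curve $(\Delta_t,\Pi_{t\lambda})$. Local minimality gives
$$q(\lambda)\ge0\qquad\text{for all }\lambda\in\mathcal V. \tag{7}$$

If $\Lambda E=0$ and $\Lambda\Delta\ne0$, this curve is a plateau, because $\sum_i\Delta_{ii}^2/(1+t\lambda_i)^2$ is strictly convex. Rigidity therefore gives
$$\lambda\in\mathcal V\ \text{ and }\ \Lambda E=0\quad\Longrightarrow\quad\Lambda\Delta=0. \tag{8}$$
Rigidity also gives $\Pi_{jj}>0$ for all $j$. Otherwise, adding $t$ to $\Delta_{jj}$ with $\Pi$ fixed would be a plateau.

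Let $I_+=\{i:e_i\ne0\}$, and let $I_0$ be its complement. Let $\mathcal V_+$ and $\mathcal V_0$ be the image and the kernel of the restriction map $\mathcal V\to\mathbb R^{I_+}$.

**The image.** The form $q$ involves only coordinates in $I_+$. Apply Lemma A.1 to (7) with $C_{ij}=4\Pi_{ij}\langle e_i,e_j\rangle$ and $c_i=\|e_i\|^2$. This gives
$$\dim\mathcal V_+\le4\sum_{i\in I_+}\Pi_{ii}.$$

**The kernel.** For $\lambda\in\mathcal V_0$, (8) gives $\Pi\Lambda N=\Pi\Lambda\Delta W+\Pi\Lambda T=0$. Thus $\operatorname{col}(\Lambda\Pi)\subset\ker N^\top$.

Since $\Pi$ is optimal, its range is spanned by eigenvectors of $NN^\top$ for the $k$ smallest eigenvalues. One of these is positive, so this range contains all of $\ker N^\top$. Hence $\Pi\Lambda\Pi=\Lambda\Pi$, and taking squared norms gives
$$\sum_{i,j}\Pi_{ij}^2\lambda_i\lambda_j=\sum_i\Pi_{ii}\lambda_i^2 .$$
Lemma A.1 on $\mathbb R^{I_0}$ now gives $\dim\mathcal V_0\le\sum_{i\in I_0}\Pi_{ii}$.

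Adding the two bounds, $m-sk\le\dim\mathcal V\le4\operatorname{Tr}\Pi=4k$. This proves Theorem 4.2. ∎

## D Extension to well-conditioned bases

Multiplying $W$ and $T$ on the right by an orthogonal matrix does not change $F$. In parts (a) and (b) we may therefore take $W=I$, so that $N=\Delta+T$.

### D.1 Proof of Theorem 4.3(a)

Suppose there is a trap, and take $\Delta$ from Lemma C.1. Fix a singular value decomposition of $N$. Let $\Pi=UU^\top$ and $\Pi'$ project onto its last $k$ left and right singular vectors. Then $E=\Pi N=N\Pi'$, and $\operatorname{diag}E=0$ by (2).

**Large coordinates.** Put $\tau=\|E\|_{\rm op}=\sigma_{r+1}(N)>0$ and $O=\{i:|\Delta_{ii}|\ge\tau\}$. Weyl's inequality $\sigma_{r+1}(N)\le\sigma_{r+1-s}(\Delta)$ gives $|O|\ge r+1-s$.

Let $\Theta$ be diagonal, equal to $1/\Delta_{ii}$ on $O$ and to zero elsewhere. Then $\|\Theta\|_{\rm op}\le1/\tau$, and $J=\Theta\Delta$ is the coordinate projector onto $O$. The matrix
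$$\Pi J\Pi-E\Theta\Pi=-\Pi T\Theta\Pi$$
has operator norm at most 2 and rank at most $s$. Also $\operatorname{Tr}(E\Theta\Pi)=\operatorname{Tr}(E\Theta)=0$. Taking traces, and repeating the argument for the transpose, gives
$$\sum_{i\in O}\Pi_{ii}\le2s,\qquad\sum_{i\in O}\Pi'_{ii}\le2s. \tag{9}$$

**A test curve.** Let $\mathcal M$ be the space of vectors $\lambda$ supported on $O$ with $T\Theta\Lambda T=0$. Its dimension is at least $|O|-s^2$. For $\lambda\in\mathcal M$,
$$\Pi\Lambda T=\Pi\Delta\Theta\Lambda T=(E-\Pi T)\Theta\Lambda T=E\Lambda\Theta T. \tag{10}$$
Let $P$ project onto $\operatorname{col}(\Theta T)$, and put $Z=E\Lambda P$. Since $PJ=P$, (10) gives $Z\Theta N=Z+\Pi\Lambda T$.

Move the scaling along $\Delta_t=\Delta-t\Lambda\Delta$. Move the subspace along $\operatorname{col}(U+tK)$, where $K=(\Lambda-\Theta Z^\top)U$. Then $(U+tK)^\top N(\Delta_t)=M_0+tM_1+t^2M_2$, with
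$$M_0=U^\top E,\qquad M_1=-U^\top Z,\qquad M_2=U^\top(Z\Lambda-\Lambda^2\Delta).$$
The Gram matrix of $U+tK$ is $I+tG_1+t^2K^\top K$, where $G_1=U^\top K+K^\top U$. Expanding its inverse, the coefficient of $t^2$ in $\Phi$ is
$$\|M_1-G_1M_0\|^2+2\langle M_0,M_2\rangle-\|KM_0\|^2 .$$
It is nonnegative by local minimality.

Write $a=\|\Pi\Lambda E\|$ and $z=\|Z\|$. Both $\|\Theta Z^\top E\|$ and $\|Z\Theta E\|$ are at most $z$. Together with $\operatorname{diag}E=0$, this gives
$$\|M_1-G_1M_0\|\le2a+3z,\qquad\langle M_0,M_2\rangle=z^2,\qquad\|KM_0\|\ge\|\Lambda E\|-z .$$
It follows that $\|\Lambda E\|\le2a+5z$, and hence $\|\Lambda E\|^2\le8a^2+50z^2$.

**Counting.** Transposing $T$ changes neither $F$ nor $\mathcal M$. Let $P'$ project onto $\operatorname{col}(\Theta T^\top)$. Adding the last inequality to its transposed version gives, on $\mathcal M$,
$$\|\Lambda E\|^2+\|E\Lambda\|^2\le8\|\Pi\Lambda E\|^2+8\|E\Lambda\Pi'\|^2+50\|E\Lambda P\|^2+50\|P'\Lambda E\|^2 .$$
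The left side is $\sum_ic_i\lambda_i^2$, where $c_i$ is the sum of the squared norms of row $i$ and column $i$ of $E$. Both sides involve only coordinates with $c_i>0$.

Restriction to these coordinates is injective on $\mathcal M$. Indeed, if $\Lambda E=E\Lambda=0$, then $\lambda\in\mathcal V$ by (10). So $\Lambda\Delta=0$ by (8), and thus $\lambda=0$.

The $i$-th diagonal entry of the form on the right is at most $c_i(8\Pi_{ii}+8\Pi'_{ii}+50P_{ii}+50P'_{ii})$. The projectors $P$ and $P'$ have rank at most $s$. Lemma A.1 and (9) now give
$$r+1-s-s^2\le\dim\mathcal M\le32s+100s .$$
So a trap requires $r<s^2+133s$. ∎

### D.2 Proof of Theorem 4.3(b)

Choose a set $\mathcal P$ of $r+s\le s^2-1$ positions in an $s\times s$ matrix, including the diagonal. Label the first $r+s$ coordinates of $\mathbb R^d$ by $\mathcal P$. Let $X,Y\in\mathbb R^{d\times s}$ have rows $u_b$ and $u_a$, respectively, at the label $(a,b)$, and zero rows elsewhere.

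For an invertible $s\times s$ matrix $C$, put $T=-XC^{-1}Y^\top$. Split $\Delta=\operatorname{diag}(D_1,D_2)$ into its labeled and unlabeled parts, with $D_1$ invertible. Let $C(D_1)$ have entries $1/(D_1)_{(a,b)}$ on $\mathcal P$ and zeros elsewhere. Restrict $X$ and $Y$ to their labeled rows, and compare the two Schur complements of $\left(\begin{smallmatrix}D_1&X\\Y^\top&C\end{smallmatrix}\right)$. This gives
$$\operatorname{rank}(\Delta+T)=r+\operatorname{rank}(C-C(D_1))+\operatorname{rank}D_2 .$$
So $F(\Delta)=0$ exactly when $C(D_1)=C$ and $D_2=0$.

First take $C$ with support exactly $\mathcal P$, for example the identity plus small entries. Then $F$ has a unique zero with $D_1$ invertible. It is positive on the boundary of a small closed ball around that zero, on which $D_1$ stays invertible.

Now add a small nonzero entry to $C$ outside $\mathcal P$. Then $F$ is positive on the whole ball. By continuity, its value at the center is still below its minimum on the boundary. The open ball is a trap. ∎

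### D.3 Proof of Theorem 4.3(c)

Put $p=d-r-s+1$. The hypothesis reads $r\le(s-1)p$. Since $r\ge s$, we have $s\ge2$ and $p\ge2$.

Choose integers $1\le d_a\le p+1$, for $1\le a\le s-1$, with sum $r+s-1$. Choose $J_a\in\mathbb R^{p\times d_a}$ with kernel exactly $\mathbb R\mathbf 1$, and put $J=(J_1,\dots,J_{s-1})$. Define
$$W=\begin{pmatrix}I_p&\eta J\\0&I\end{pmatrix},\qquad T=\Big(\mathbf 1_p\mathbf 1_p^\top\oplus\bigoplus_{a}\frac{-\rho}{d_a}\mathbf 1_{d_a}\mathbf 1_{d_a}^\top\Big)W,$$
with $\eta>0$ small enough that $\operatorname{cond}(W)\le\kappa$. The matrix $T$ has rank $s$.

Write $\Delta=\operatorname{diag}(D_0,\rho D_1,\dots,\rho D_{s-1})$. In the coordinates $(D_0,\dots,D_{s-1})$, let $\Omega$ be the open ball of radius $1/2$ around $(-I,I,\dots,I)$. Put
$$N_0=D_0+\mathbf 1\mathbf 1^\top,\qquad N_a=D_a-\mathbf 1\mathbf 1^\top/d_a,\qquad N'=\bigoplus_{a\ge1}N_a .$$
Since $N(\Delta)$ is square, we may compute $F$ with projectors $Q$ of rank $d-r=p+s-1$ acting on the right:
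$$F=\min_Q\Big(\|(N_0,\ \eta N_0J)\,Q\|^2+\rho^2\|(0,\ N')\,Q\|^2\Big).$$

On $\overline\Omega$ each $D_a$ is invertible, so $\dim\ker N_a\le1$. The second term therefore vanishes exactly when every $N_a$ with $a\ge1$ has a unit kernel vector $v_a$ and $Q$ projects onto $\mathbb R^p\oplus\ker N'$. In that case the first term is
$$\|N_0\|^2+\eta^2\sum_a\|N_0J_av_a\|^2\ \ge\ p(p-1).$$

Equality forces $D_0=-I$. Then $N_0=\mathbf 1\mathbf 1^\top-I$ is invertible, so $J_av_a=0$ and $v_a\in\mathbb R\mathbf 1$. The equation $N_av_a=0$ then gives $D_a=I$. Equality thus holds at the center of the ball and nowhere else.

By Lemma A.2, as $\rho\to\infty$, the minimum of $F$ on $\overline\Omega$ tends to $p(p-1)>0$, while its minimum on $\partial\Omega$ has a strictly larger limit. So $\Omega$ is a trap for large $\rho$. ∎
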